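# Bad differentiable convex programs over hyperbolicity cones: they come in two kinds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a closed convex cone in a euclidean space and $S$ a $K$-concave map on an open convex set. A feasible system $S(x)\in K$ is *badly behaved* if some linear objective has a finite supremum but no Lagrange multiplier. Pataki characterized these systems for affine $S$ and nice $K$, and found one $2\times2$ pattern in all bad semidefinite systems. We extend both results.

Suppose that $S$ is differentiable and $K$ is amenable, or that $S$ is analytic and $K$ is nice. Then the system is badly behaved exactly when it is so on some line through a fixed relative interior point of its feasible set. We give an explicit test, which in the analytic case is carried out at that point alone.

If $S$ is differentiable and $K$ is any hyperbolicity cone, then a linear map that is positive on all of $K$ turns the system on such a line into

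$$\begin{pmatrix}1&t\\ t&0\end{pmatrix}+o(t)\succeq 0 \tag{0.1}$$

or into

$$f(t)\le 0,\quad\text{where $f$ is convex, } f(t)=o(t),\text{ and } f(t)>0\text{ for }t>0. \tag{0.2}$$

For affine $S$ only (0.1) occurs, with no error term.

For feasible concave polynomial systems over semidefinite or hyperbolicity cones, with polynomials given by full coefficient lists, good and bad behavior both have certificates that can be checked in polynomial time in the real number model.

*Key words:* duality; badly behaved systems; nonlinear semidefinite programming; hyperbolic programming; excluded minors

*MSC 2020 subject classification:* Primary: 90C46, 90C25; secondary: 90C22, 52A20

## 1 Introduction. The main results in brief

In linear programming every finite optimal value is certified by a dual solution. In semidefinite programming this can fail. Pataki [16] determined the systems in which it fails: they are recognized by a maximum rank slack and one further matrix, they share a $2\times2$ minor, and recognizing them is in $\mathcal{NP}\cap\text{co-}\mathcal{NP}$ over the reals.

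These results rely on two features of the problem. The constraints are affine, which excludes even convex quadratic inequalities as they are usually written. Also, the minor is obtained by deleting rows and columns, which requires matrices. Hyperbolic programs have no rows to delete, and recent preprints [15] show that their cones need not be slices of the semidefinite cone, or even projections of slices. We do without both features.

**Definition 1.** Let $K$ be a closed convex cone in a finite dimensional euclidean space $Y$, and write $s\le_K s'$ for $s'-s\in K$. Let $\Omega\subseteq\mathbb R^m$ be open and convex. A map $S:\Omega\to Y$ is *$K$-concave* if
$$\lambda S(x)+(1-\lambda)S(x')\le_K S(\lambda x+(1-\lambda)x')\qquad(x,x'\in\Omega,\ 0\le\lambda\le1).$$
For such a map we consider the system
$$S(x)\in K,\quad x\in\Omega, \tag{$\Sigma$}$$
with feasible set $P$, and we put $\operatorname{val}(c)=\sup\{c^Tx\mid x\in P\}$.

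**Definition 2.** A *multiplier* for $c$ is an element $y$ of the dual cone $K^*$ with
$$c^Tx+\langle y,S(x)\rangle\le\operatorname{val}(c)\quad\text{for all }x\in\Omega.$$
The system $(\Sigma)$ is *well behaved* if every $c$ with finite value has a multiplier, and *badly behaved* otherwise.

For $\Omega=\mathbb R^m$ and $S(x)=b-Ax$, a multiplier is a dual feasible solution of value $\operatorname{val}(c)$. So the definition agrees with that of [16].

**Assumption 1.** Throughout, $S$ is $K$-concave and differentiable, and $P\ne\emptyset$. We fix any point $\bar x$ in the relative interior $\operatorname{ri}P$, and write $z=S(\bar x)$.

In each of the next three examples the objective $x$ has value $0$ and no multiplier.

**Example 1.** The system $\begin{pmatrix}1&x\\x&0\end{pmatrix}\succeq0$ is the basic example of [16].

**Example 2.** The system $-x^2\ge0$ is badly behaved, although its linearization at its only feasible point is well behaved.

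**Example 3.** The system $-\max\{x,0\}^2\ge0$ is badly behaved, although it coincides with $0\ge0$ near every point of $\operatorname{ri}P$.

For matrix inequalities these examples show everything that can go wrong. We write $\mathcal S^n$ and $\mathcal S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$, and $\mathcal R$ for the range.

**Theorem 1.** *Let $K=\mathcal S^n_+$, and apply a congruence so that $S(\bar x)=Z=I_r\oplus0$. For $d\in\mathbb R^m$ write*
$$V=S'(\bar x)d=\begin{pmatrix}V_{11}&V_{12}\\V_{12}^T&V_{22}\end{pmatrix},\qquad V_{11}\in\mathcal S^r.$$
*Then $(\Sigma)$ is badly behaved if and only if at least one of the following holds.*

1. *For some $d$ we have $V_{22}\succeq0$ and $\mathcal R(V_{12}^T)\not\subseteq\mathcal R(V_{22})$.*
2. *For some $d$ and some $u\in\mathbb R^n$ we have $V_{22}\succeq0$, $Zu=0$, $u^TVu=0$, and $u^TS(\bar x+td)u<0$ for all small $t>0$.*
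3. *The matrix $S(x)$ has rank $r$ at some $x\in P\setminus\operatorname{ri}P$.*

*Case (3) cannot occur if $S$ is real analytic, and case (2) cannot occur if $S$ is affine.*

For affine $S$ this is Theorem 1 of [16], in the form given in [18].

A homogeneous polynomial $p$ on $Y$ of degree $n\ge1$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and, for every $w\in Y$,
$$p(w+se)=p(e)\prod_{i=1}^n(s+\lambda_i(w))$$
with real numbers $\lambda_i(w)$. Its *hyperbolicity cone* is $\{w\mid\lambda_i(w)\ge0\ \forall i\}$. This cone is closed and convex, and its interior is given by the strict inequalities [6]. Semidefinite cones, second order cones and their products are examples. We write
$$\operatorname{dir}(w,K)=\{v\mid w+\epsilon v\in K\text{ for some }\epsilon>0\}.$$

**Theorem 2.** *Let $K$ be a hyperbolicity cone. Then $(\Sigma)$ is badly behaved if and only if there is a line $\{\hat x+td\}$ through $\bar x$, with $\hat x\in P$ and*
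$$S'(\hat x)d\in\operatorname{cl}\operatorname{dir}(S(\hat x),K), \tag{1.1}$$
*on which one of the following holds.*

*(I) There is a linear map $\Phi:Y\to\mathcal S^2$ with $\Phi(K)\subseteq\mathcal S^2_+$ and*
$$\Phi(S(\hat x+td))=\begin{pmatrix}1&t\\t&0\end{pmatrix}+o(t).$$

*(II) There is $y\in K^*$ such that $f(t)=-\langle y,S(\hat x+td)\rangle$ is $o(t)$ and is positive for $t>0$.*

*If $S$ is real analytic, we can take $\hat x=\bar x$, and in case (II) we have $f(t)=at^{2k}+O(t^{2k+1})$ with $a>0$ and $k\ge1$. If $S$ is affine, then (II) is impossible and (I) has no error term.*

The map $\Phi$ replaces the rotations and row deletions of [16, Corollary 1]. It is defined on all of $Y$ and is positive on all of $K$, whether or not $K$ has a semidefinite representation.

Condition (1.1) is needed for the "if" direction. For instance, appending the inequalities $x\ge0$ and $-x\ge0$ to Example 1 gives a well behaved system that still contains the bad minor.

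For affine systems the certificate can be read from a polynomial in two variables. Put
$$\chi_v(t,s)=p(z+tv+se),$$
and let $\chi_v^0$ be its nonzero homogeneous part of lowest degree.

**Corollary 1.** *Let $K$ be the hyperbolicity cone of $p$, and $S(x)=b-Ax$. Then $(\Sigma)$ is badly behaved if and only if there is $v\in\mathcal R(A)$ such that $\chi_v^0$ has no negative coefficient and is divisible by a higher power of $s$ than $\chi_v$ is.*

In Example 1 we have $\chi_v=s+s^2-t^2$ and $\chi^0_v=s$.

The last result uses the real number model of computation [1]. A polynomial is *densely encoded* if the input lists the coefficients of all monomials up to its degree.

**Theorem 3.** *Let $\Omega=\mathbb R^m$, and let $S$ be a densely encoded polynomial map. Let $K$ be either $\mathcal S^n_+$, or a hyperbolicity cone given by $e$ and a densely encoded $p$. Under the promise that $S$ is $K$-concave, $P\neq\emptyset$, and $p$ is hyperbolic, deciding whether $(\Sigma)$ is well behaved is in $\mathcal{NP}\cap\text{co-}\mathcal{NP}$ in the real number model.*

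The case of affine $S$ and $K=\mathcal S^n_+$ is Corollary 2 of [16]. We make no claim for polynomials given by arithmetic circuits.

**Literature review.** Good behavior was introduced by Duffin, Jeroslow and Karlovitz [5] under the name uniform LP duality. The closest work to ours is [16] and its sequel [18]. For affine systems over arbitrary cones, Liu and Pataki [12] give certificates of weak infeasibility built from facial reduction sequences. Normal forms for other semidefinite pathologies appear in [19, 20].

Lourenço, Roshchina and Saunderson [14] proved that hyperbolicity cones are amenable. Together with [16, Theorem 5], this already yields an abstract tangent cone criterion for *affine* hyperbolic systems. In that case our additions are the map $\Phi$, the test in Corollary 1, and the complexity result.

For nonlinear convex systems, good behavior is known to be equivalent to the closedness of a cone built from conjugate functions [4, 8]. We replace that global condition by conditions on slacks and on one derivative. For finitely many scalar inequalities, closely related facts are due to Wolkowicz [26] and Li [11], and we claim no novelty in that case.

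Several proof ideas are borrowed. The estimate along rays in Section 2 goes back to Robinson [22]. Section 4 adapts the facial reduction of Borwein and Wolkowicz [3], and Ramana [21] obtained the first certificates of this type for semidefinite feasibility. The weighted coordinates in the Appendix resemble those of Schulz [24] for convex functions of finite type.

**Organization.** Section 2 treats general cones. Section 3 proves Theorems 1 and 2 and Corollary 1. Section 4 proves Theorem 3, using a lemma whose proof is in the Appendix.

**Notation and preliminaries.** Our reference for convex analysis is [23]. We write $\operatorname{lin}$ for linear span and $^*$ for the adjoint of a linear map. Let $F$ be the smallest face of $K$ containing $z$, so that $z\in\operatorname{ri}F$. Put
$$H=\operatorname{aff}P,\qquad W=H-\bar x.$$
Thus $d\in W$ if and only if $\bar x+td\in P$ for some $t>0$. For $w\in K$ we have
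$$\operatorname{cl}\operatorname{dir}(w,K)=(K^*\cap w^\perp)^*. \tag{1.2}$$

A face $G$ of $K$ is *amenable* if there is $\kappa>0$ with
$$\operatorname{dist}(w,G)\le\kappa\operatorname{dist}(w,K)\quad\text{for all }w\in\operatorname{lin}G.$$
The cone is *amenable* if all its faces are. It is *nice* if $K^*+G^\perp$ is closed, and hence equal to $G^*$, for all faces $G$. We use the following published facts.

**(F1)** Hyperbolicity cones are amenable [14], amenable cones are nice [13], and all faces of a nice cone are exposed [17].

**(F2)** (Helton and Vinnikov [7]; Lewis, Parrilo and Ramana [10].) If $p$ is hyperbolic of degree $n$ and $a,b\in Y$, there are $A,B\in\mathcal S^n$ with
$$p(\alpha a+\beta b+se)=p(e)\det(\alpha A+\beta B+sI)\quad\text{for all }\alpha,\beta,s.$$
We say that $(A,B)$ *represents* $(a,b)$. In particular, $\alpha a+\beta b+se\in K$ if and only if $\alpha A+\beta B+sI\succeq0$.

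**(F3)** ([16, Lemma 3].) Let $Z=\Lambda\oplus0$ with $\Lambda\succ0$, and partition $V$ accordingly. Then $V\in\operatorname{cl}\operatorname{dir}(Z,\mathcal S^n_+)$ if and only if $V_{22}\succeq0$. Such a $V$ lies in $\operatorname{dir}(Z,\mathcal S^n_+)$ if and only if $\mathcal R(V_{12}^T)\subseteq\mathcal R(V_{22})$.

**(F4)** (Rellich; see [9, Section II.6].) For $Z,V\in\mathcal S^n$, the eigenvalues of $Z+tV$ and an orthonormal basis of eigenvectors can be chosen real analytic in $t$ near $0$.

**Lemma 1.** *Let $\hat x\in P$.*

1. *$S(x)\le_K S(\hat x)+S'(\hat x)(x-\hat x)$ for all $x\in\Omega$.*
2. *$S(P)\subseteq F$.*
3. *If $c^T\hat x=\operatorname{val}(c)$, and some $d$ with $c^Td>0$ satisfies (1.1), then $c$ has no multiplier.*

**Proof.** For (1), concavity gives
$$S(x)-S(\hat x)\le_K\frac{S(\hat x+\lambda(x-\hat x))-S(\hat x)}{\lambda}\qquad(0<\lambda\le1),$$
and we let $\lambda\to0$.

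For (2), let $x\in P$ and write $\bar x=\lambda x+(1-\lambda)x'$ with $x'\in P$ and $0<\lambda<1$. Then $0\le_K\lambda S(x)\le_K z$, so $S(x)\in F$.

For (3), let $y$ be a multiplier. Its defining inequality at $\hat x$ gives $\langle y,S(\hat x)\rangle=0$. So $\hat x$ maximizes $c^Tx+\langle y,S(x)\rangle$ on $\Omega$, and
$$c^Td=-\langle y,S'(\hat x)d\rangle\le0$$
by (1.2), a contradiction. $\square$

## 2 Characterizations of when a convex conic system is well behaved

The *restriction* of $(\Sigma)$ to a line $\{\bar x+td\}$ is the system $S(\bar x+td)\in K$ in the single variable $t$.

**Theorem 4.** *Let $K$ be any closed convex cone, and consider these statements.*

*(1) The system $(\Sigma)$ is well behaved.*

*(2) Its restriction to every line through $\bar x$ is well behaved.*

*(3) Both of the following hold:*

- *(a) if $S'(\bar x)d\in\operatorname{cl}\operatorname{dir}(z,K)$, then $d\in W$;*
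- *(b) if $x\in P$ and $S(x)\in\operatorname{ri}F$, then $x\in\operatorname{ri}P$.*

*Then (1) $\Rightarrow$ (2) $\Rightarrow$ (3). The three statements are equivalent in each of these cases:*

*(A) The face $F$ is amenable.*

*(B) The map $S$ is real analytic and $K^*+F^\perp$ is closed.*

*If $S$ is real analytic, then (3b) always holds.*

For $S(x)=b-Ax$, condition (3a) says that $\mathcal R(A)$ misses $\operatorname{cl}\operatorname{dir}(z,K)\setminus\operatorname{dir}(z,K)$. This set is invariant under adding multiples of $z$, and $b\in z+\mathcal R(A)$. So case (B) contains the equivalence of (1) and (4) in [16, Theorem 5], under the same hypothesis.

**Proof of (1) $\Rightarrow$ (2).** Suppose that the objective $\gamma t$ has finite value $\beta$ on the line $\{\bar x+td\}$. The line meets $\operatorname{ri}P$. So by [23, Corollary 16.4.1] there is $c$ with $c^Td=\gamma$ and $\operatorname{val}(c)=c^T\bar x+\beta$. A multiplier for $c$ is then a multiplier for $\gamma t$ on the line.

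**Proof of (2) $\Rightarrow$ (3).** Suppose that (3) fails. We find a line $\{\hat x+td\}$ through $\bar x$ such that
$$\hat x\in P,\qquad (1.1)\text{ holds},\qquad \hat x+td\notin P\ \text{ for all }t>0. \tag{2.1}$$
By Lemma 1(3), applied to the restriction, the objective $t$ has no multiplier on such a line.

If (3a) fails at $d$, take $\hat x=\bar x$. If (3b) fails at $\hat x$, take $d=\hat x-\bar x$. The map $S$ sends the segment $[\bar x,\hat x]$ into $F$, and $S(\hat x)\in\operatorname{ri}F$, so
$$S'(\hat x)d\in\operatorname{lin}F\subseteq\operatorname{dir}(S(\hat x),K).$$
No point beyond $\hat x$ is feasible, since otherwise $\hat x\in\operatorname{ri}P$.

**Proof that (3b) holds for analytic $S$.** The components of $S$ orthogonal to $F$ vanish on $P$, which has nonempty interior in the connected set $H\cap\Omega$. Hence
$$S(H\cap\Omega)\subseteq\operatorname{lin}F. \tag{2.2}$$
If $S(x)\in\operatorname{ri}F$, then by continuity a neighborhood of $x$ in $H$ is feasible.

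**Proof of (3) $\Rightarrow$ (1) in cases (A) and (B).** Fix $c$ with $\beta=\operatorname{val}(c)$ finite.

*Step 1. For each $\nu\in W^\perp$ there is $u\in K^*\cap z^\perp$ with $S'(\bar x)^*u=\nu$.*

Let $D=S'(\bar x)^*(K^*\cap z^\perp)$. If $u\in K^*\cap z^\perp$, then $u\perp F$, so $\langle u,S\rangle$ vanishes on $P$. Therefore $D\subseteq W^\perp$. By (1.2) and (3a) we have $D^*\subseteq W$, so $\operatorname{cl}D=W^\perp$. A convex set that is dense in a subspace equals that subspace, which proves the claim.

For such $u$, Lemma 1(1) gives
$$\langle u,S(x)\rangle\le\nu^T(x-\bar x)\quad\text{for all }x\in\Omega. \tag{2.3}$$

*Step 2. There is $y\in K^*$ with*
$$c^Tx+\langle y,S(x)\rangle\le\beta\quad\text{for all }x\in H\cap\Omega. \tag{2.4}$$

In case (B), relation (2.2) and $K\cap\operatorname{lin}F=F$ show that $S$ is an $F$-concave map from $H\cap\Omega$ to $\operatorname{lin}F$. It satisfies Slater's condition $S(\bar x)\in\operatorname{ri}F$. The Lagrange multiplier theorem gives (2.4) with $y\in F^*=K^*+F^\perp$. By (2.2) we may discard the summand in $F^\perp$.

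In case (A), choose $\rho>0$ such that the ball of radius $\rho$ about $z$ in $\operatorname{lin}F$ lies in $F$. Let $\kappa$ be the amenability constant, and put $R=\kappa(\beta-c^T\bar x)/\rho$. We claim that
$$c^Tx-\beta\le R\operatorname{dist}(S(x),K)\quad\text{for all }x\in H\cap\Omega. \tag{2.5}$$
This is clear for $x\in P$. Otherwise, let $x'$ be the last feasible point on the segment from $\bar x$ to $x$. Then $x'\in P\setminus\operatorname{ri}P$, and $x=x'+\theta(x'-\bar x)$ for some $\theta>0$. Consequently
$$c^Tx-\beta\le\theta(\beta-c^T\bar x). \tag{2.6}$$
Concavity gives
$$S(x)\le_K w:=(1+\theta)S(x')-\theta z\in\operatorname{lin}F.$$
By (3b), $S(x')\notin\operatorname{ri}F$. So some unit vector $g\in F^*\cap\operatorname{lin}F$ is orthogonal to $S(x')$. Since $z-\rho g\in F$, we have $\langle g,z\rangle\ge\rho$. Therefore
$$\kappa\operatorname{dist}(S(x),K)\ge\kappa\operatorname{dist}(w,K)\ge\operatorname{dist}(w,F)\ge-\langle g,w\rangle\ge\theta\rho.$$
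With (2.6), this proves (2.5).

Inequality (2.5) can be written as
$$\inf_{x\in H\cap\Omega}\ \max_{y\in K^*,\,\|y\|\le R}\ \bigl(\beta-c^Tx-\langle y,S(x)\rangle\bigr)\ge0.$$
The function in parentheses is continuous, convex in $x$ and affine in $y$, and $y$ ranges over a compact convex set. The minimax theorem [25] now gives (2.4).

*Step 3. We extend (2.4) to $\Omega$.*

Let $h(x)=\beta-c^Tx-\langle y,S(x)\rangle$. For $\eta\in W^\perp$ let
$$\psi(\eta)=\inf\{h(x)\mid x\in(H+\eta)\cap\Omega\}.$$
The function $\psi$ is convex and $0\le\psi(0)<\infty$. Since $\Omega$ is open, $0$ is an interior point of its domain in $W^\perp$. So $\psi$ has a subgradient $\nu\in W^\perp$ at $0$, and
$$h(x)\ge\nu^T(x-\bar x)\quad\text{for all }x\in\Omega.$$
Take $u$ from Step 1. By (2.3), $h(x)\ge\langle u,S(x)\rangle$ on $\Omega$. Hence $y+u$ is a multiplier for $c$. $\square$

**Remark 1.** Each hypothesis plays a role.

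- Example 3 satisfies (3a), so (3b) cannot be omitted for differentiable $S$.
- The system $-\max\{x,0\}\ge0$ is well behaved and violates (3b), so differentiability is needed.
- If $K^*+G^\perp$ is not closed for a face $G$, let $S$ be the inclusion of $\operatorname{lin}G$ in $Y$. Then (3) holds. But for $y\in G^*\setminus(K^*+G^\perp)$, the objective $-\langle y,x\rangle$ has value $0$ and no multiplier.

We do not know whether amenability can be weakened to niceness when $S$ is merely differentiable.

## 3 Characterizations of badly behaved semidefinite and hyperbolic systems

By Theorem 4 and its proof, a bad system over an amenable cone has a line satisfying (2.1). The two kinds of bad behavior correspond to whether $S'(\hat x)d$ is a feasible direction for $K$. We begin with the case in which it is.

**Lemma 2.** *Suppose that all faces of $K$ are exposed, that (2.1) holds, and that $v=S'(\hat x)d$ lies in $\operatorname{dir}(\hat z,K)$, where $\hat z=S(\hat x)$. Then there is $y\in K^*$, orthogonal to $\hat z$ and $v$, for which (II) in Theorem 2 holds.*

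**Proof.** Choose $\delta>0$ with $\hat z+2\delta v\in K$. Let $G$ be the smallest face containing $w=\hat z+\delta v$. Then $\hat z\in G$ and $v\in\operatorname{lin}G$. Choose $y\in K^*$ with $G=K\cap y^\perp$, and put
$$r(t)=\hat z+tv-S(\hat x+td).$$
We have $r(t)\in K$ by Lemma 1(1), and $r(t)=o(t)$. So $f(t)=\langle y,r(t)\rangle$ is convex, nonnegative and $o(t)$.

Suppose $f(t_1)=0$ for some $t_1>0$. Then $f=0$ on $[0,t_1]$, so $r(t)\in G$ there. Since $w\in\operatorname{ri}G$, for small $t>0$ we get
$$S(\hat x+td)=\Bigl(1-\frac t\delta\Bigr)\hat z+\frac t\delta\Bigl(w-\frac\delta t\,r(t)\Bigr)\in G.$$
This contradicts (2.1). $\square$

**Proof of Theorem 1.** We apply Theorem 4 in case (A). The relative interior of $F$ consists of its matrices of rank $r$. So case (3) of Theorem 1 is the failure of (3b).

In case (1), fact (F3) and $S(\bar x+td)\preceq Z+tV$ show that $d\notin W$. In case (2) this is evident. In both cases (3a) fails.

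Conversely, suppose that (3a) fails at $d$ and that case (1) does not hold. Then $V\in\operatorname{dir}(Z,\mathcal S^n_+)$, and Lemma 2 gives a matrix $\sum_iu_iu_i^T$ orthogonal to $Z$ and $V$. It follows that $Zu_i=0$ for all $i$. As $V_{22}\succeq0$, also $u_i^TVu_i=0$.

The functions $-u_i^TS(\bar x+td)u_i$ are therefore convex, nonnegative and zero at $0$. So they are nondecreasing for $t\ge0$. Their sum is positive for all $t>0$, hence so is one of them. This is case (2). For affine $S$ these functions vanish identically, so case (2) cannot occur. $\square$

For the rest of the section $K$ is the hyperbolicity cone of $p$. In Lemma 3 and Theorem 5, $z$ may be any point of $K$.

We need one observation on determinants. Let $A\in\mathcal S^n$ have a kernel of dimension $j$, let $\gamma$ be the product of its nonzero eigenvalues, and let $B_0$ be the compression of $B\in\mathcal S^n$ to $\ker A$. Diagonalizing $A$ and expanding shows that
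$$\det(A+tB+sI)=\gamma\det(tB_0+sI_j)+(\text{terms of degree}>j\text{ in }t,s). \tag{3.1}$$

By (F2) and (F4), the eigenvalues of $z+tv$ can be labeled as analytic functions $\mu_1(t),\dots,\mu_n(t)$ near $0$. We call these the *branches*.

**Lemma 3.** *We have $v\in\operatorname{cl}\operatorname{dir}(z,K)$ if and only if $\chi_v^0$ has no negative coefficient. For such $v$ the following are equivalent.*

1. *$v\notin\operatorname{dir}(z,K)$.*
2. *Some branch satisfies $\mu(0)=\mu'(0)=0$ and $\mu''(0)<0$.*
3. *$\chi^0_v$ is divisible by a higher power of $s$ than $\chi_v$ is.*

**Proof.** Let $(Z,V)$ represent $(z,v)$, with $Z=\Lambda\oplus0$ and $\Lambda\succ0$. Since $e\in\operatorname{int}K$, we have $v\in\operatorname{cl}\operatorname{dir}(z,K)$ if and only if $v+\delta e\in\operatorname{dir}(z,K)$ for all $\delta>0$. By (F2) and (F3), this holds if and only if $V_{22}\succeq0$. By (3.1), $\chi^0_v$ is a positive multiple of $\det(tV_{22}+sI)$. This proves the first claim.

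Let $u_i(t)$ be analytic orthonormal eigenvectors for the branches. If $\mu_i(0)=0$, differentiating $(Z+tV)u_i=\mu_iu_i$ gives
$$Zu_i'(0)+Vu_i(0)=\mu_i'(0)u_i(0). \tag{3.2}$$
Projecting onto $\ker Z$ shows that these $u_i(0)$ form an eigenbasis of $V_{22}$, with eigenvalues $\mu_i'(0)$. So the $u_i(0)$ with $\mu_i(0)=\mu_i'(0)=0$ form a basis of $N=\{0\}\times\ker V_{22}$.

(1) $\Rightarrow$ (2). By (F3), $V$ does not vanish on $N$. Choose a branch $\mu$ with $\mu(0)=\mu'(0)=0$ and $Vu(0)\ne0$. By (3.2), $Zu'(0)=-Vu(0)\neq0$. Since $\mu'(t)=u(t)^TVu(t)$, we obtain
$$\mu''(0)=2u'(0)^TVu(0)=-2u'(0)^TZu'(0)<0.$$

(2) $\Rightarrow$ (3). The highest power of $s$ dividing $\chi_v^0$ has exponent $\dim N$, the number of branches with $\mu(0)=\mu'(0)=0$. For $\chi_v$ the exponent is the number of branches that vanish identically.

(3) $\Rightarrow$ (1). If $v\in\operatorname{dir}(z,K)$, then $N\subseteq\ker(Z+tV)$ for all $t$, by (F3). So $s^{\dim N}$ divides $\chi_v$. $\square$

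The representation (F2) describes $K$ only on $\operatorname{lin}\{z,v,e\}$, so compressing it gives a minor on that subspace only. The next theorem produces one on the whole space. The idea is to differentiate the gradient of an eigenvalue along the line $z+tv$.

**Theorem 5.** *Let $K$ be a hyperbolicity cone, $z\in K$, and $v\in\operatorname{cl}\operatorname{dir}(z,K)\setminus\operatorname{dir}(z,K)$. Then there is a linear map $\Phi:Y\to\mathcal S^2$ with*
$$\Phi(K)\subseteq\mathcal S^2_+,\qquad\Phi(z)=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Phi(v)=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Proof.** Take a branch $\mu$ as in Lemma 3(2). Let $j$ be the number of branches identical to it, itself included. For small $t\ne0$ the point
$$a_t=z+tv-\mu(t)e$$
has exactly $j$ zero eigenvalues. Writing $D_w$ for the derivative in direction $w$, define $y_t\in Y$ by
$$\langle y_t,w\rangle=\frac{D_wD_e^{j-1}p(a_t)}{D_e^jp(a_t)}\qquad(w\in Y). \tag{3.3}$$
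The right hand side is linear in $w$.

Let $(A,B)$ be any pair representing $(a_t,w)$. Compare the coefficients of the terms of degree $j$ in (3.1) with Taylor's formula. This shows that the denominator in (3.3) is nonzero, and that
$$\langle y_t,w\rangle=\tfrac1j\operatorname{tr}B_0. \tag{3.4}$$
If $w\in K$, then $B\succeq0$. Hence $y_t\in K^*$. Also $\langle y_t,e\rangle=1$.

Now let $(Z,V)$ represent $(z,v)$, and use (3.4) with $A=Z+tV-\mu(t)I$. The kernel of $A$ is spanned by $j$ orthonormal eigenvectors $u_i(t)$, each with $u_i(t)^TVu_i(t)=\mu'(t)$. The choices $B=V$ and $B=Z$ give
$$\langle y_t,v\rangle=\mu'(t),\qquad\langle y_t,z\rangle=\mu(t)-t\mu'(t). \tag{3.5}$$

By (3.3), $y_t$ is a quotient of analytic functions of $t$. It is bounded, because $e\in\operatorname{int}K$ makes $\{y\in K^*\mid\langle y,e\rangle=1\}$ compact. So it extends analytically to $t=0$, and for some $t_0>0$,
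$$y_t=g_0+tg_1+t^2g(t)\in K^*\qquad(|t|\le t_0).$$
Here $g(t)$ is bounded, and $g_0$, $g_1$, $g(t)$ lie in $\operatorname{lin}K^*$. From (3.5) we get
$$\langle g_0,z\rangle=\langle g_1,z\rangle=\langle g_0,v\rangle=0,\qquad\langle g_1,v\rangle=\mu''(0)\ne0. \tag{3.6}$$

Let $g_2$ be a large positive multiple of a point of $\operatorname{ri}K^*$, so large that
$$g_2-g(t)\in K^*\ \text{ for }|t|\le t_0,\qquad g_2+g_1/t\in K^*\ \text{ for }|t|>t_0.$$
As $g_0\in K^*$, we obtain $g_0+tg_1+t^2g_2\in K^*$ for *all* real $t$. Thus
$$\Psi(w)=\begin{pmatrix}\langle g_2,w\rangle&\tfrac12\langle g_1,w\rangle\\[2pt] \tfrac12\langle g_1,w\rangle&\langle g_0,w\rangle\end{pmatrix}\succeq0\quad\text{for all }w\in K.$$

We have $\langle g_2,z\rangle>0$. Otherwise $z$ would be orthogonal to $K^*$, so $-z\in K$, and $\operatorname{dir}(z,K)=K$ would be closed. By (3.6),
$$\Psi(z)=\begin{pmatrix}\zeta&0\\0&0\end{pmatrix},\qquad\Psi(v)=\begin{pmatrix}\alpha&\beta\\\beta&0\end{pmatrix},\qquad\zeta>0,\quad\beta\ne0.$$
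The required map is $\Phi(w)=T^T\Psi(w)T$, where
$$T=\zeta^{-1/2}\begin{pmatrix}1&0\\-\alpha/(2\beta)&\zeta/\beta\end{pmatrix}.\qquad\square$$

**Proof of Theorem 2.** Suppose that $(\Sigma)$ is badly behaved. By (F1) and Theorem 4, condition (3) there fails. The proof of (2) $\Rightarrow$ (3) then gives a line through $\bar x$ satisfying (2.1), with $\hat x=\bar x$ if $S$ is analytic. If $S'(\hat x)d\in\operatorname{dir}(S(\hat x),K)$, Lemma 2 gives (II). Otherwise Theorem 5, applied at $S(\hat x)$, gives (I).

For the converse, note that in case (I) Lemma 1(1) implies
$$\Phi(S(\hat x+td))\preceq\begin{pmatrix}1&t\\t&0\end{pmatrix}.$$
So $\hat x+td\notin P$ for $t>0$. The same is clear in case (II). Thus (2.1) holds and the restriction to the line is badly behaved. By Theorem 4, so is $(\Sigma)$.

Finally, the function $f$ in (II) is convex with $f(0)=f'(0)=0$, so it is nonnegative. If it is analytic, its leading term has even degree and a positive coefficient. If it were affine, it would be zero. $\square$

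**Proof of Corollary 1.** For $v=-Ad$ we have $d\in W$ if and only if $v\in\operatorname{dir}(z,K)$. Now combine Theorem 4 and Lemma 3. $\square$

## 4 Certificates of good and bad behavior for polynomial systems

In this section $S$ and $K$ are as in Theorem 3. Differentiation and affine substitution in a densely encoded polynomial take polynomial time.

The main difficulty is to certify the affine hull of $P$. For that we need certificates for points of $K^*$, including its boundary points, and for the faces they expose. The following lemma supplies them.

**Lemma 4.** *The statements $w\in K$ and, for $w\in K$, $v\in\operatorname{cl}\operatorname{dir}(w,K)$ can be decided in polynomial time. The statement*
$$y\in K^*\quad\text{and}\quad M=\operatorname{lin}(K\cap y^\perp) \tag{4.1}$$
*has, whenever it is true, a certificate that can be verified in polynomial time.*

The next lemma carries out one step of facial reduction.

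**Lemma 5.** *Let $\hat x\in P$, and let $E\supseteq P$ be an affine subspace. Suppose that (4.1) holds and that*
$$\langle y,S(\hat x)\rangle=0,\qquad S'(\hat x)^*y\perp E-\hat x. \tag{4.2}$$
*Then $E^+=\{x\in E\mid S(x)\in M\}$ is an affine subspace containing $P$. It can be computed from these data in polynomial time.*

**Proof.** The polynomial $g=\langle y,S\rangle$ is concave, so (4.2) gives $g\le0$ on $E$. For $x\in P$ we conclude that $S(x)\in K\cap y^\perp$. Hence
$$P\subseteq E^+\subseteq E':=\{x\in E\mid g(x)=0\}.$$

Let $\hat x+d\in E'$. Then $g$ vanishes on the segment from $\hat x$ to $\hat x+d$, and so on the whole line. A finite concave function that is constant on one line is constant on each parallel line [23, Corollary 8.6.1]. Therefore
$$E'=\hat x+\{d\in E-\hat x\mid D_dg\equiv0\text{ on }E\}.$$
Setting the coefficients of $D_dg|_E$ to zero gives a linear system in $d$ of polynomial size.

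For $x\in E'$, the vector $S(\hat x)+S'(\hat x)(x-\hat x)-S(x)$ lies in $K$ by Lemma 1(1), and it is orthogonal to $y$. So it lies in $M$, as does $S(\hat x)$. It follows that
$$E^+=\{x\in E'\mid S'(\hat x)(x-\hat x)\in M\}.\qquad\square$$

**Proof of Theorem 3.**

*Good behavior.* The certificate consists of:

- a point $\hat x\in P$, and vectors $h_i$ with $\hat x\pm h_i\in P$, spanning a subspace $U$;
- vectors $y_j\in K^*$ orthogonal to $S(\hat x)$, such that the vectors $S'(\hat x)^*y_j$ are the elements of a basis of $U^\perp$ and their negatives.

All of this can be verified by Lemma 4. If $(\Sigma)$ is well behaved, then such data exist with $\hat x=\bar x$ and $U=W$, by Step 1 in the proof of Theorem 4.

Conversely, suppose the data are given. For $x\in P$, Lemma 1(1) yields
$$0\le\langle y_j,S(x)\rangle\le\langle y_j,S'(\hat x)(x-\hat x)\rangle\quad\text{for all }j.$$
So $P\subseteq\hat x+U$. The points $\hat x\pm h_i$ then show that $\operatorname{aff}P=\hat x+U$ and $\hat x\in\operatorname{ri}P$. By (1.2), the $y_j$ also show that (3a) holds at $\hat x$. So $(\Sigma)$ is well behaved by Theorem 4.

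*Bad behavior.* The certificate consists of:

- a point $\hat x\in P$;
- a chain $\mathbb R^m=E_0\supseteq\dots\supseteq E_k$ with $k\le\dim Y$, in which each $E_{i+1}$ arises from $E_i$ by Lemma 5, with the required certificates of (4.1);
- a vector $d\notin E_k-\hat x$ satisfying (1.1).

Given these, choose $c\perp E_k-\hat x$ with $c^Td>0$. This objective is constant on $P$, and by Lemma 1(3) it has no multiplier.

It remains to find such a certificate when $(\Sigma)$ is badly behaved. Take $\hat x=\bar x$. By Theorem 4, some $d\notin W$ satisfies (1.1). So it suffices to construct a chain with $E_k=H$.

We maintain $y_i\in K^*$ such that the face $F_i=K\cap y_i^\perp$ satisfies
$$F\subseteq F_i,\qquad S(E_i)\subseteq\operatorname{lin}F_i.$$
Since $K$ has interior points, we can start with $y_0=0$.

Suppose $F_i\ne F$. On $E_i$ the map $S$ is $F_i$-concave, so $S(E_i)-F_i$ is convex. By Lemma 1(2) this set misses $\operatorname{ri}F_i$. Separation in $\operatorname{lin}F_i$ gives $y\in F_i^*\setminus F_i^\perp$ with $\langle y,S\rangle\le0$ on $E_i$. As $K$ is nice, we may change $y$ by an element of $F_i^\perp$ so that $y\in K^*$.

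Put $y_{i+1}=y_i+y$. The function $\langle y_{i+1},S\rangle$ is nonpositive on $E_i$ and nonnegative at $\bar x$, so (4.2) holds. Let $E_{i+1}=E_i^+$. Both properties persist, and $F_{i+1}=F_i\cap y^\perp$ has smaller dimension than $F_i$.

After $k\le\dim Y$ steps we reach $F_k=F$. Then $S(E_k)\subseteq\operatorname{lin}F$ and $S(\bar x)\in\operatorname{ri}F$, so a neighborhood of $\bar x$ in $E_k$ is feasible. Hence $E_k=H$. $\square$

## A Appendix

**Proof of Lemma 4.** For $K=\mathcal S^n_+$ all claims follow from (F3) and symmetric Gaussian elimination.

Let $K$ be the hyperbolicity cone of $p$. A point $w$ lies in $K$ exactly when all $n+1$ coefficients of $s\mapsto p(w+se)$ are nonnegative. It lies in $\operatorname{int}K$ exactly when they are all positive. Membership in $\operatorname{cl}\operatorname{dir}(w,K)$ is decided by Lemma 3.

*Reduction.* We show how to certify $M=\operatorname{lin}(K\cap L)$ for any subspace $L$. This suffices for (4.1). Indeed, let $y\ne0$ and $L=y^\perp$. Then $y\in K^*$ if and only if $\langle y,e\rangle>0$ and $L\cap\operatorname{int}K=\emptyset$. The last condition holds if and only if $p$ vanishes identically on $M$, which can be checked by substitution.

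The certificate begins with a decomposition $L=M\oplus N$, a point $a\in M$, and a basis $h_i$ of $M$ with $a\pm h_i\in K$. These exist when $M=\operatorname{lin}(K\cap L)$, and they prove $M\subseteq\operatorname{lin}(K\cap L)$. Given them, the reverse inclusion is equivalent to
$$(a+N)\cap K=\{a\}. \tag{A.1}$$
It clearly implies (A.1). Conversely, if $h+w\in K$ with $h\in M$ and $w\in N$, then
$$a+\delta w=(a-\delta h)+\delta(h+w)\in K$$
for small $\delta>0$, and (A.1) gives $w=0$. So it remains to certify (A.1) when $k=\dim N\ge1$.

*The certificate.* Take a basis $v_1,\dots,v_k$ of $N$ and positive numbers $b_1,\dots,b_k$. Put
$$f(\xi,\tau)=p\Bigl(a+\sum_i\xi_iv_i+\tau e\Bigr),\qquad\Delta_\epsilon=\operatorname{diag}(\epsilon^{b_1},\dots,\epsilon^{b_k}).$$
Give $\xi_i$ weight $b_i$ and $\tau$ weight $1$. Let $q$ be the sum of the terms of $f$ of least weight, and call that weight $\sigma$. Then
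$$\epsilon^{-\sigma}f(\Delta_\epsilon\xi,\epsilon\tau)\to q(\xi,\tau)\quad\text{coefficientwise as }\epsilon\downarrow0. \tag{A.2}$$

The certificate consists of the $v_i$, the $b_i$, and one point $\xi\in\mathbb R^k$ for each of the $2k$ signed unit coordinate vectors $g$, such that

(i) $a_\epsilon:=a+\sum_i\epsilon^{b_i}\xi_iv_i+\epsilon e$ lies in $\operatorname{int}K$ for all small $\epsilon>0$;

(ii) $q(\xi,1)>0$ and $\nabla_\xi q(\xi,1)=q(\xi,1)\,g$.

The polynomials $f$ and $q$ can be computed in polynomial time, so (ii) can be checked. For (i), each coefficient of $s\mapsto f(\Delta_\epsilon\xi,\epsilon+s)$ is a linear combination of polynomially many real powers of $\epsilon$. After collecting equal exponents, its sign for small $\epsilon$ is that of its lowest nonzero term. So (i) can be checked as well.

*The certificate implies (A.1).* Suppose $a+\sum_iw_iv_i\in K$ with $w\ne0$. Among the indices with $w_l\ne0$, choose $l$ with $b_l$ largest. Let $g$ be the $l$th unit vector times $-\operatorname{sign}w_l$, and take the corresponding $\xi$.

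Put $y_\epsilon=\nabla p(a_\epsilon)/p(a_\epsilon)$. If $(A,B)$ represents $(a_\epsilon,u)$, then $A\succ0$ and $\langle y_\epsilon,u\rangle=\operatorname{tr}(A^{-1}B)$. So $y_\epsilon\in K^*$ and $\langle y_\epsilon,a_\epsilon\rangle=n$. By (A.2) and (ii), $\epsilon^{b_i}\langle y_\epsilon,v_i\rangle\to g_i$, and $\epsilon\langle y_\epsilon,e\rangle$ is bounded. Therefore
$$\begin{aligned}
0\le\Bigl\langle y_\epsilon,a+\sum_iw_iv_i\Bigr\rangle
&=n+\sum_i(w_i-\epsilon^{b_i}\xi_i)\langle y_\epsilon,v_i\rangle-\epsilon\langle y_\epsilon,e\rangle\\
&=-(|w_l|+o(1))\,\epsilon^{-b_l}+O(1).
\end{aligned}$$
This is impossible for small $\epsilon$.

*A certificate exists if (A.1) holds.* Let
$$C_\epsilon=\{w\in N\mid a+w+\epsilon e\in K\}.$$
By (A.1), the recession cone $N\cap K$ of these sets is $\{0\}$. So for $\epsilon>0$ they are compact convex neighborhoods of $0$ in $N$, and they decrease to $\{0\}$ as $\epsilon\downarrow0$.

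For a nonzero linear functional $\ell$ on $N$, the function $\epsilon\mapsto\max_{C_\epsilon}|\ell|$ is semialgebraic, positive, and tends to $0$. By Puiseux expansion [2], it is asymptotic to a positive multiple of $\epsilon^{\omega(\ell)}$ for some rational $\omega(\ell)>0$. Set $\omega(0)=\infty$.

The sets $\{\ell\mid\omega(\ell)\ge b\}$ form a chain of subspaces. Choose a basis $\ell_1,\dots,\ell_k$ adapted to this chain. Let $b_i=\omega(\ell_i)$, and let $v_1,\dots,v_k$ be the dual basis, by which we identify $N$ with $\mathbb R^k$. Since the basis is adapted,
$$\omega(\ell)=b\quad\text{for every nonzero }\ell\in\operatorname{lin}\{\ell_i\mid b_i=b\}. \tag{A.3}$$

The sets $\widetilde C_\epsilon=\Delta_\epsilon^{-1}C_\epsilon$ are uniformly bounded for small $\epsilon$. In each direction their support function is bounded and semialgebraic in $\epsilon$, so it converges. Thus $\widetilde C_\epsilon$ converges in the Hausdorff metric to a compact convex set $C$ containing $0$.

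We claim that $C$ has interior points. From $C_{\epsilon/2}\subseteq C_\epsilon$ we get $\Delta_{1/2}C\subseteq C$. So $C^\perp$ is invariant under the diagonal matrix $\Delta_{1/2}$. If $C^\perp\neq\{0\}$, it contains an eigenvector, that is, a nonzero $\ell\in\operatorname{lin}\{\ell_i\mid b_i=b\}$ for some $b$. Then
$$\max_{C_\epsilon}|\ell|=\epsilon^b\max_{\widetilde C_\epsilon}|\ell|=o(\epsilon^b),$$
contrary to (A.3). This proves the claim.

The polynomial $Q(\xi)=q(\xi,1)$ is nonzero, since distinct monomials of equal weight have distinct $\xi$-parts. By (A.2), $Q\ge0$ on $C$.

Suppose $\xi\in C$ and $Q(\xi)>0$. By (A.2), there is an open ball about $\xi$ on which $f(\Delta_\epsilon\,\cdot\,,\epsilon)>0$ for all small $\epsilon$. For small $\epsilon$ this ball meets $\widetilde C_\epsilon$. It misses the boundary of $\widetilde C_\epsilon$, where $f(\Delta_\epsilon\,\cdot\,,\epsilon)$ vanishes. So the ball lies in $\widetilde C_\epsilon$, and hence in $C$. Thus $\xi\in\operatorname{int}C$, and $\xi$ satisfies (i).

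Finally, given $g$, let $\xi$ maximize $Q(\xi)\exp(-g^T\xi)$ over $C$. The maximum is positive, because $C$ has interior points and $Q\not\equiv0$. So $\xi$ is an interior point satisfying (i), and the first order condition at $\xi$ is (ii). $\square$
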